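# Characterizing Worst-Case Forgetting via Repeated Splits with Gaussian Input Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Second-split forgetting rests on the premise that a model trained long enough on fresh data treats its old training examples like unseen ones. Maini et al. analyzed this premise for linear models. We determine when it holds for *every* network with a dense first layer, whatever its depth, width or loss.

In our setting, inputs consist of an arbitrary signal and $d$ independent standard Gaussian noise coordinates. The network is trained to convergence, by gradient descent with weight decay, on $k$ successive fresh splits of sizes $n_1,\dots,n_k<d$. Forgetting is governed by
$$M=\frac{n_1\cdots n_k}{(d-1)^{k-1}}.$$
The outputs on an old example and on a copy with randomly rotated noise are within total variation $2\sqrt M$. For fixed $k\ge2$ and $1\ll n_j\ll d$, the worst-case distance is $2\Phi(\sqrt M/2)-1+o(1)$, where $\Phi$ is the normal distribution function. One held-out split does not guarantee forgetting, while two splits of size $n\ll\sqrt d$ do.

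For a fixed number of equal splits, $M\to0$ also suffices for well-conditioned correlated Gaussian noise whose limiting spectrum has infinite support. Finally, with bounded first-layer weights and slightly noisy forward passes, we prove a finite-time bound for SGD whose learning-rate condition is optimal up to logarithms.

## 1 Introduction

Maini et al. [1] characterize a training example by how soon it is forgotten when the model is fine-tuned on a held-out split. For linear classifiers on Gaussian mixtures, they show that (i) mislabeled examples eventually receive their true label; (ii) rare examples fall to chance; and (iii) complex examples stay correct. All three conclusions follow from one fact: the limiting classifier does not depend on the initialization [2], so an old example is as good as a test example.

Their experiments use deep networks, for which this argument is unavailable. The limit depends on the starting point, and the upper layers can carry information through the whole of fine-tuning. We ask whether fresh data nevertheless forces a network to forget.

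We study networks with a dense first layer, trained with weight decay on inputs with independent Gaussian noise coordinates. Nothing is assumed about the remaining layers. In this setting, the guarantee depends on how many times the data is *replaced*.

**First**, after training to convergence on $k$ splits with isotropic noise, every such network forgets the direction of an old example's noise, up to error $2\sqrt M$. In the data model and dimension regime of [1], two held-out splits make old examples behave like test examples at any depth.

**Second**, this threshold is sharp, and we find its exact limiting profile. With splits of size $n=d^\beta$, $0<\beta<1$, every network in the class forgets when $k>1/(1-\beta)$. When $k<1/(1-\beta)$, an explicit classifier fits every split, has vanishing test error, and keeps an old wrong label throughout. In particular, the same $2n\ll\sqrt d$ examples guarantee forgetting when used as two splits, and do not when pooled.

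**Third**, exact isotropy is unnecessary. For fixed $k$, the condition $n^k\ll d^{k-1}$ still suffices for well-conditioned covariances whose limiting spectrum has infinite support.

**Last**, consider one-pass SGD with batch size $b$, learning rate $\eta$, weight decay $\lambda$, isotropic noise, bounded weights and slightly noisy forward passes. Every network in the class forgets in $\tilde O(1/(\eta\lambda))$ steps once $\eta\lambda\ge\tilde\Omega(b/d)$. Well below this learning rate, some network does not.

## 2 Related Work

**Example Forgetting.** Toneva et al. [3] count forgetting events within one training run, and [1] introduces the second split. Jagielski et al. [4] measure forgetting with privacy attacks. They show that $k$-means can remember forever, propose random sampling as the reason deep networks forget, and prove this for mean estimation. Our results establish such an effect for arbitrary upper layers under Gaussian noise. Both [1] and Das et al. [5] observe that small learning rates impede forgetting.

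**Unlearning and Continual Learning.** Existing analyses treat linear models [6, 7], shallow networks [8] and homogeneous networks [9]. Koloskova et al. [10] certify unlearning for arbitrary networks, using clipping and noise calibrated to the clipping radius. Their guarantee compares with retraining and is stronger in kind than ours. Our results for converged training need neither clipping nor added noise. Mousavi-Hosseini et al. [11] show that weight decay can drive the noise weights of two-layer networks to zero. We allow these weights to stay large and to memorize every split.

**Rotation Invariance.** Lemma 1 adapts the observation of Wadia et al. [12] that a dense first layer sees its data only through inner products; see also Ng [13].

**Tools.** Bounding mixing by harmonic analysis goes back to [14, 15]. Our limiting profile uses the second-moment argument familiar from small subgraph conditioning [16]. For correlated noise we use block Lanczos tridiagonalization and a disjoint-support construction like the one in Knill, Laflamme and Viola [17].

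## 3 Method

**Data.** An input is $x=(s,z)$, with *signal* $s\in\mathbb R^p$ and *noise* $z\in\mathbb R^d$. There is a first split $\mathcal S_0$, followed by held-out splits $\mathcal S_1,\dots,\mathcal S_k$. The noise vectors of $\mathcal S_j$ are the rows of $Z_j\in\mathbb R^{n_j\times d}$.

We write $\omega$ for everything other than $Z_1,\dots,Z_k$. This comprises the first split, the parameters learned on it, all signals and labels, and the random seeds. The first split and its training may be arbitrary.

**Procedure.** The network is $f(x)=g(\theta,s,Wz)$ for a measurable $g$. This covers every architecture with a dense first layer, with the weights on $s$ included in $\theta$. On $\mathcal S_j$ we run
$$W_{t+1}=(1-\eta_t\lambda)W_t+G_tZ_j. \tag{1}$$
Here $G_t$ and $\theta_{t+1}$ are computed from $\omega$, the earlier values of $\theta$, and the preactivations $W_{t'}Z_j^\top$ for $t'\le t$. SGD with weight decay has this form for any loss.

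**Definition 1 (Record).** The record of training is
$$H=\Big(\omega,\ Z_1,\ \big(Z_jZ_j^\top,\ Z_{j-1}Z_j^\top\big)_{2\le j\le k}\Big).$$
Training is *admissible* if the final first layer is $W=BZ_k$, where $B$ and the final $\theta$ are functions of $H$.

Lemma 1 shows that running (1) to convergence on each split is admissible.

**Definition 2 (Retention).** Let $x=(s,z)$ be determined by $\omega$, and let $Q$ be an independent Haar orthogonal matrix. The retention of $x$ is
$$\Delta_k=\mathrm{TV}\big((H,Z_kz),\ (H,Z_kQz)\big),$$
where TV is the total variation distance between the two laws.

After admissible training, every activation at $x$ is a function of $(H,Z_kz)$. Thus $\Delta_k$ bounds how well any test can tell the response to $x$ from the response to $(s,Qz)$. The test may know the first split and all upper-layer parameters.

## 4 Theoretical Results

Unless stated otherwise, we assume:

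**(A.1)** The rows of $Z_1,\dots,Z_k$ are i.i.d. $\mathcal N(0,I_d)$ and independent of $\omega$.

**(A.2)** $d\ge10$ and $1\le n_j<d$.

**(A.3)** Training is admissible.

Appendix A contains the formal theorems and all proofs.

### 4.1 Forgetting after Several Splits

**Theorem 1 (Asymptotic Forgetting (informal)).** *Every first-split example has $\Delta_k\le2\sqrt M$.*

*Proof Sketch.* Rotating all later splits about the span of $Z_j$ leaves the record unchanged. We may therefore let $z$ take a random walk on the sphere, whose $j$th step keeps its projection on that span and rotates the rest. Spherical harmonics give the expected $\chi^2$ distance of this walk from uniformity, and Gauss's hypergeometric identity bounds the resulting series.

Consider now the model of [1], rescaled to unit noise. An example of group $g$ is drawn from $\mathcal N(\mu_g,I_{d+2})$, where the means are orthogonal and have norm at most $\mu$. The held-out splits have $n$ examples each, all from groups 1 and 2, and may contain label noise. Rare groups occur only in $\mathcal S_0$.

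**Corollary 1 (Example Types).** *In this model, let the first layer be dense on the whole input, with weight decay on all of it, and train as in Lemma 1. Let $\mathrm{err}_g$ be the final expected test error on group $g\in\{1,2\}$. For an absolute constant $C$, put*
$$\varepsilon=2\sqrt M+C\sqrt{n(1+\mu^2)/d}.$$
*The following hold for examples of $\mathcal S_0$.*

1. *A mislabeled example of group $g$ keeps its label with probability at most $\mathrm{err}_g+\varepsilon$.*
2. *The prediction on a rare example is within total variation $\varepsilon$ of the prediction on pure noise.*
3. *A clean example of group $g$, complex or not, is misclassified with probability at most $\mathrm{err}_g+\varepsilon$.*

The assumptions of [1] include $d\ge C'\max\{n^2,n\mu^2\}$ for a large constant $C'$. For $k=2$ they give $\varepsilon=O(C'^{-1/2})$.

**Corollary 2 (Released Weights).** *Let $Z_0$ also be standard Gaussian, independent of the other data. Let the initial $W$ be rotation invariant and independent of the data and of the initial $\theta$. Train on all splits by SGD as in Lemma 1. Suppose that $d-n_0\ge\max\{9,n_1,\dots,n_k\}$ and $M'=n_1\cdots n_k/(d-n_0)^{k-1}\le1/4$. Then the final parameters satisfy the mutual information bound*
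$$I\big(Z_0\,;\,\theta,W\mid Z_0Z_0^\top\big)\le3n_0M'.$$

### 4.2 Sharpness

**Theorem 2 (Sharp Threshold (informal)).** *Fix $k$.*

1. *If $k\ge2$ and $1\ll n_j\ll d$, then $\Delta_k=2\Phi(\sqrt M/2)-1+o(1)$. One linear unit trained by self-distillation attains this value.*
2. *Take equal splits with $n\to\infty$, $n\log n\ll d$ and $M\gg\log n$. There is a task with label noise and a classifier, trained by gradient descent on the hinge loss, that generalizes and never forgets a mislabeled first-split example.*

*Proof Sketch.* Both learners rewrite their old weight vector in the span of the new data. This multiplies its squared correlation with $z$ by about $n_j/d$. The correlation is visible as long as its square exceeds the chance level $1/d$.

### 4.3 Correlated Noise

**Theorem 3 (Correlated Noise (informal)).** *Replace $I_d$ by a well-conditioned covariance whose limiting spectrum has infinite support. If $k$ is fixed and all held-out splits have size $n$, with $n^k\ll d^{k-1}$, then the responses to old noise and to fresh noise are asymptotically indistinguishable.*

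*Proof Sketch.* We place the target in a subspace of dimension proportional to $d$ on which the first $2k-2$ powers of the covariance compress to scalars. Lanczos tridiagonalization then turns the data into a $k\times k$ grid of isotropic blocks. Away from two sides of the grid, the record involves only products of neighboring blocks. Grouping blocks by their distance from the target reduces the claim to Theorem 1.

### 4.4 Finite Training Time

**Theorem 4 (Intermediate-Time Forgetting (informal)).** *Drop (A.3). Suppose the first-layer weights are bounded and each preactivation carries Gaussian noise of size $\gamma>0$. If $\eta\lambda\ge\tilde\Omega(b/d)$, then one-pass SGD forgets in $\tilde O(1/(\eta\lambda))$ steps, with only logarithmic dependence on $\gamma$. For $\gamma\le1$, some network needs $\Omega(b/(d\eta^2\lambda^2))$ steps.*

*Proof Sketch.* Weight decay pushes the contribution of old examples below the noise level. Consecutive windows of the data stream then act as separate splits.

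**Limitations.** We require Gaussian noise independent of the signal, and splits smaller than $d$. Convolutional first layers and coordinate-wise optimizers such as Adam are not covered. A network may retain signal coordinates, labels, and inner products among old noise vectors, so we do not prove equivalence to retraining. We also do not order the forgetting times of rare and mislabeled examples.

## 5 Conclusion

For dense first layers trained to convergence with weight decay under isotropic Gaussian noise, worst-case forgetting is controlled by one number, $M$. Each fresh split multiplies it by $n_j/(d-1)$, and no choice of upper layers avoids this loss. This gives an architecture-independent condition under which the protocol of [1] treats old examples as held out. Non-Gaussian noise remains open.

## Appendix A: Theoretical Results

### A.1 Preliminaries

Write $(a)_\ell=a(a+1)\cdots(a+\ell-1)$ and $N_\ell(a)=(a)_\ell/\ell!$, with $N_{-1}=0$. We use Pinsker's inequality, the bound $\mathrm{KL}\le\log(1+\chi^2)$, and the following standard facts.

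**(F1)** For the uniform probability measure $\sigma$ on $S^{d-1}$, the space $L^2(\sigma)$ is the orthogonal sum of the spaces $\mathcal H_\ell$ of spherical harmonics. Each is irreducible under $O(d)$ and has dimension $D_\ell=N_\ell(d-1)+N_{\ell-1}(d-1)$. Polynomials of degree at most $\ell$ restrict to $\bigoplus_{i\le\ell}\mathcal H_i$. Evaluation at a point has squared norm $D_\ell$ on $\mathcal H_\ell$.

**(F2)** (Gauss.) For $a,b>0$ with $a+b<q$,
$$\sum_{\ell\ge0}\frac{(a)_\ell(b)_\ell}{(q)_\ell\,\ell!}=\frac{\Gamma(q)\Gamma(q-a-b)}{\Gamma(q-a)\Gamma(q-b)}.$$

**(F3)** ([18].) For $n\le d-4$, the first $n$ coordinates of a uniform point on $\sqrt d\,S^{d-1}$ are within total variation $2(n+3)/(d-n-3)$ of $\mathcal N(0,I_n)$.

**(F4)** $\mathrm{TV}(\mathcal N(0,A),\mathcal N(0,A'))\le2\|A^{-1/2}A'A^{-1/2}-I\|_F$.

**(F5)** Let $Z$ be a standard Gaussian $n\times d$ matrix with $n<d-1$. Its singular values lie within $\sqrt n+t$ of $\sqrt d$ with probability at least $1-2e^{-t^2/2}$. Also, $\mathbb E(ZZ^\top)^{-1}=I/(d-n-1)$.

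### A.2 Training Stage

**Lemma 1 (Admissibility).** *Run (1) on each held-out split, with a fixed schedule satisfying $0\le\eta_t\lambda\le1$ and $\sum_t\eta_t\lambda=\infty$. Suppose the parameters converge, and start each split from the preceding limit. Then training is admissible.*

*Proof.* Let $W'$ be the first layer at the start of split $j$. Then $W_t=\rho_tW'+B_tZ_j$, where $\rho_t=\prod_{i<t}(1-\eta_i\lambda)\to0$. The preactivations are
$$W_tZ_j^\top=\rho_tW'Z_j^\top+B_tZ_jZ_j^\top.$$
By induction on $t$, the pair $(\theta_t,B_t)$ is a function of $\omega$, the earlier values of $\theta$, $W'Z_j^\top$ and $Z_jZ_j^\top$. Since $Z_j$ has full row rank, $B_t$ converges to some $B^{(j)}$, and the limiting layer is $B^{(j)}Z_j$.

For $j=1$, the matrix $W'Z_1^\top$ is determined by $(\omega,Z_1)$. For $j\ge2$, we have $W'Z_j^\top=B^{(j-1)}Z_{j-1}Z_j^\top$. Induction on $j$ completes the proof. ∎

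Convergence is itself an event determined by $H$. If it holds only with high probability, Theorem 1 applies on that event.

### A.3 Asymptotic Analysis

**Theorem 5 (Asymptotic Forgetting).** *Assume (A.1). Let $z_1,\dots,z_r$ be determined by $\omega$. Suppose $q=d-r\ge9$ and $1\le n_j\le q$, and put $M_r=n_1\cdots n_k/q^{k-1}$. Let $P$ and $\tilde P$ be the laws of $(H,(Z_kz_i)_{i\le r})$ and $(H,(Z_kQz_i)_{i\le r})$. If $M_r\le1/4$, then*
$$\mathrm{KL}(P\|\tilde P)\le3rM_r.$$
*In all cases, $\mathrm{TV}(P,\tilde P)\le2\sqrt{rM_r}$.*

*Proof.* The second claim follows from the first by Pinsker's inequality, and is trivial when $M_r>1/4$.

Condition on $\omega$. By data processing, we may replace the $z_i$ by an orthonormal basis of an $r$-dimensional space containing them. We first treat $r=1$, where $M_1=M$.

**A walk on the sphere.** Let $K_j\subset O(d)$ be the subgroup fixing every row of $Z_j$. Draw $Q_j$ from Haar measure on $K_j$, using independent randomness. Put $u_0=z_1$ and $u_j=Q_ju_{j-1}$.

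For $j<k$, condition on $Z_{\le j}$ and $Q_{\le j}$, and multiply $Z_{j+1},\dots,Z_k$ on the right by $Q_j$. Their joint law is unchanged. The record is unchanged as well, because $Z_jQ_j^\top=Z_j$. The vector $Z_ku_{j-1}$ becomes $Z_ku_j$. Since also $Z_kQ_k=Z_k$, we obtain
$$(H,Z_ku_0)\overset d=(H,Z_ku_k).$$
Let $\nu$ be the law of $u_k$ given $Z_1,\dots,Z_k$. Data processing gives $\chi^2(P\|\tilde P)\le\mathbb E\,\chi^2(\nu\|\sigma)$.

**Harmonic expansion.** Averaging over $K_j$ acts on $\mathcal H_\ell$ as an orthogonal projection $\Pi_j$. A $K_j$-invariant polynomial is a polynomial in the $n_j$ coordinates along the row space and in the squared norm of the remainder. On the sphere it is therefore a polynomial in those $n_j$ coordinates alone, and they range over a ball. Counting dimensions in (F1),
$$\operatorname{rank}\Pi_j=\binom{n_j+\ell}{\ell}-\binom{n_j+\ell-1}{\ell-1}=N_\ell(n_j).$$
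The symmetric operator $\mathbb E\,\Pi_j$ commutes with $O(d)$. By irreducibility it equals $(N_\ell(n_j)/D_\ell)I$.

The degree-$\ell$ component of $\nu$ is $\Pi_k\cdots\Pi_1\delta_\ell$, where $\delta_\ell$ represents evaluation at $u_0$. The $\Pi_j$ are independent, so its expected squared norm is $D_\ell\prod_j(N_\ell(n_j)/D_\ell)$. A measure with square-summable components has their sum as its density. Using $D_\ell\ge N_\ell(q)$, we get
$$1+\chi^2(P\|\tilde P)\le\sum_{\ell\ge0}\frac{(q)_\ell}{\ell!}\prod_{j=1}^k\frac{(n_j)_\ell}{(q)_\ell}. \tag{2}$$

**Summing the series.** For $0<x,y\le q$ and $i\ge0$,
$$(x+i)(y+i)\le(xy/q+i)(q+i),$$
because $(q-x)(q-y)\ge0$. Hence merging two sizes $x,y$ into the single size $xy/q$ can only increase (2). For $1\le J<k$, merge the sizes into
$$a=q\prod_{j\le J}\frac{n_j}q,\qquad b=q\prod_{j>J}\frac{n_j}q,\qquad\text{so that } ab=qM.$$
We have $(\log\Gamma)''(x)=\sum_{i\ge0}(x+i)^{-2}\le1/(x-1)$ for $x>1$. When $a+b<q-1$, (F2) therefore gives
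$$\log\big(1+\chi^2(P\|\tilde P)\big)\le\int_0^a\!\!\int_0^b(\log\Gamma)''(q-x-y)\,dy\,dx\le\frac{qM}{q-a-b-1}. \tag{3}$$

Let $M\le1/4$, and take the first $J$ for which $a\le q/2$. Since $n_J\ge1$, we have $a>1/2>M$, so $J<k$. By convexity on $[1/2,q/2]$,
$$a+b\le a+\frac q{4a}\le\frac{q+1}2.$$
Thus (3) is at most $2qM/(q-3)\le3M$. This settles $r=1$.

**Several vectors.** Denote the $r$ observed vectors by $h_1,\dots,h_r$. Under $\tilde P$, the law of $h_i$ given $(H,h_{<i})$ is that of
$$\Big(Z_kZ_k^\top-\sum_{l<i}h_lh_l^\top\Big)^{1/2}U, \tag{4}$$
where $U$ consists of $n_k$ coordinates of a uniform unit vector in $\mathbb R^{d-i+1}$.

Under $P$, add all $Z_jz_l$ with $l<i$ to $\omega$, and restrict the noise to $\{z_1,\dots,z_{i-1}\}^\perp$. This is a one-vector instance in dimension $d-i+1$, whose value of $M$ is at most $M_r$. Its record determines $(H,h_{<i})$, and its reference law is exactly (4). By convexity of KL, the $i$th term in the chain rule for $\mathrm{KL}(P\|\tilde P)$ is at most $3M_r$. Summing over $i$ completes the proof. ∎

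**Proof of Corollary 1.** Let $s$ be the projection on $\operatorname{span}(\mu_1,\mu_2)$, and write the input matrix of split $j$ as $X_j=(S_j,Z_j)$. The proof of Lemma 1, with $X_j$ in place of $Z_j$, shows that the final first layer is $BX_k$, with $(\theta,B)$ determined by $H$. So $f(x)$ is a function of $(H,\ S_ks+Z_kz)$.

We may assume $n(1+\mu^2)\le d/4$. Let $x'=(s',z')$ be a fresh example from the group of $x$, or pure noise if $x$ is rare. We make three replacements.

- Replacing $z$ by $Qz$ costs $2\sqrt M$ in total variation.
- By (F3) and (F4), replacing $Qz$ by $z'$ costs at most
$$C\Big(\frac nd+\sqrt n\,\mathbb E\Big|\frac{\|z\|^2}d-1\Big|\Big)\le C\Big(\frac nd+\frac{\sqrt n\,(\mu^2+\sqrt{2d+4\mu^2})}d\Big).$$
- Given the data, $Z_kz'\sim\mathcal N(0,Z_kZ_k^\top)$. The vector $s-s'\sim\mathcal N(0,2I_2)$ is independent of $X_k$. By (F5), replacing $s$ by $s'$ costs expected KL divergence $\mathbb E\|S_k\|_F^2/(d-n-1)\le n(\mu^2+2)/(d-n-1)$.

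By Pinsker's inequality, $\mathrm{TV}((H,f(x)),(H,f(x')))\le\varepsilon$. All three claims follow. ∎

**Proof of Corollary 2.** Rotating $Z_0,\dots,Z_k$ and the initial $W$ together preserves their law and leaves the final $(\theta,B)$ unchanged. So the laws of $(\theta,B,Z_k,Z_0)$ and $(\theta,B,Z_k,Z_0Q^\top)$ are both invariant under a joint rotation of their last two entries.

Under either law, given $(\theta,B)$ and the joint Gram matrix of those entries, the configuration is uniform on its orbit. The KL divergence between the laws therefore equals that between these invariants. They are functions of $(H,Z_kZ_0^\top)$ and $(H,Z_kQZ_0^\top)$ respectively, so Theorem 5 bounds it by $3n_0M'$.

Finally, $Z_0Q^\top$ is a conditionally independent copy of $Z_0$ given $Z_0Z_0^\top$. The stated mutual information is thus the KL divergence between $(\theta,W,Z_0)$ and $(\theta,W,Z_0Q^\top)$, and data processing applies. ∎

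### A.4 Lower Bounds

**Lemma 2 (Overlap).** *Fix $k$ and let $d\to\infty$. Let $u_0,\dots,u_k$ be random unit vectors. Suppose that, given the past, the law of $u_j$ is invariant under orthogonal maps fixing $u_{j-1}$. Suppose also that $u_j\cdot u_{j-1}=(1+o_P(1))\sqrt{\beta_j}$ for deterministic $\beta_j\to0$. Then*
$$\sqrt d\;u_k\cdot u_0=(1+o_P(1))\sqrt{d\beta_1\cdots\beta_k}+\xi_d,$$
*where $\xi_d=0$ if $k=1$ and $\xi_d\Rightarrow\mathcal N(0,1)$ if $k\ge2$.*

*Proof.* Put $b_j=u_j\cdot u_{j-1}$ and $c_j=u_j\cdot u_0$. By invariance,
$$c_j=b_jc_{j-1}+\sqrt{(1-b_j^2)(1-c_{j-1}^2)}\;t_j,$$
where $t_j$ is a coordinate of a uniform point on $S^{d-2}$. Unroll the recursion from $c_0=1$. The terms containing $t_j$ with $j<k$ are $o_P(d^{-1/2})$. For $k\ge2$, the coefficient of $t_k$ tends to one. ∎

**The two learners.** The *self-distilled unit* starts at $w_0=z\ne0$. On split $j$ it minimizes $\|Z_j(w-w_{j-1})\|^2+\lambda\|w\|^2$, so that
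$$w_j=Z_j^\top(Z_jZ_j^\top+\lambda I)^{-1}Z_jw_{j-1}.$$
This is admissible.

The *hinge classifier* works on a task where $s\in\{\pm1\}$ is the true class. Every split has $n$ examples with standard Gaussian noise. One example of $\mathcal S_0$ has the wrong label $-s$. So do $n'=\lceil\alpha n\rceil$ examples of each later split, for a fixed $\alpha\in(0,1/2)$. With $\tau=4\sqrt{n\log n/d}$, let
$$f(x)=s\,\psi(w\cdot z),\qquad\psi(h)=2-|h|-2\min\big\{1,\ (2|h|/\tau-1)_+\big\}.$$
Starting from $w\sim\mathcal N(0,I/d^2)$, we run gradient descent with step $1/(4d)$ on $\sum_i(1-y_if(x_i))_++d\|w\|^2$ for each split in turn.

**Theorem 6 (Sharp Threshold).** *Assume (A.1), fix $k$, and let $d\to\infty$.*

1. *If $k\ge2$, $z\neq0$, $n_j\to\infty$ and $n_j=o(d)$, then $\Delta_k=2\Phi(\sqrt M/2)-1+o(1)$. Thresholding the normalized output of the self-distilled unit attains this advantage.*
2. *Suppose $n\to\infty$, $n\log n=o(d)$ and $M/\log n\to\infty$. With probability tending to one, the hinge classifier converges on each split, fits that split, and has test error $o(1)$. It also gives the mislabeled example of $\mathcal S_0$ its wrong label at every step on $\mathcal S_1,\dots,\mathcal S_k$.*

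*Proof of 1.* Passing to subsequences, assume $M\to M_\infty\in[0,\infty]$. Let $u_j=w_j/\|w_j\|$. By (F5), the nonzero eigenvalues of the map $w_{j-1}\mapsto w_j$ agree up to a factor $1+o_P(1)$. Its range is a uniformly random $n_j$-dimensional subspace. So Lemma 2 applies with $\beta_j=n_j/d$.

Let $Y$ be the output of the unit on the queried input, multiplied by $\sqrt d/(\|w_k\|\|z\|)$. This is a function of the observation in Definition 2. Under $\tilde P$, we have $Y\Rightarrow\mathcal N(0,1)$. Under $P$, we have $Y=(1+o_P(1))\sqrt M+\xi_d$. Thresholding at $\sqrt M/2$ gives the lower bound, which also settles $M_\infty=\infty$.

For the upper bound let $M_\infty<\infty$ and $\mathcal L=dP/d\tilde P$. Taking $J=1$ in (3) gives $a,b=o(d)$, so $\limsup\mathbb E_{\tilde P}\mathcal L^2\le e^{M_\infty}$. Put
$$\phi(y)=e^{\sqrt{M_\infty}\,y-M_\infty/2},\qquad\phi_K=\min(\phi,K),$$
and let $G\sim\mathcal N(0,1)$. The two limit laws of $Y$ give
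$$\limsup\mathbb E_{\tilde P}\big(\mathcal L-\phi_K(Y)\big)^2\le e^{M_\infty}-2\,\mathbb E[\phi(G)\phi_K(G)]+\mathbb E\phi_K(G)^2=\mathbb E\big(\phi(G)-\phi_K(G)\big)^2.$$
The right side tends to zero as $K\to\infty$. Hence
$$\Delta_k=\tfrac12\mathbb E_{\tilde P}|\mathcal L-1|\to\tfrac12\mathbb E|\phi(G)-1|=2\Phi(\sqrt{M_\infty}/2)-1.\qquad∎$$

*Proof of 2.* All estimates below hold with probability tending to one. Consider a split entered with weight $w'$, where $0<\|w'\|^2\le n/d$. Let $I$ be its set of mislabeled examples, and put
$$\zeta_i=\operatorname{sign}(w'\cdot z_i)\,z_i,\qquad w^*=\frac1{2d}\sum_{i\in I}\zeta_i.$$
Given $w'$, the $\zeta_i$ are independent, half-normal along $w'$, and standard Gaussian in the orthogonal directions. Gaussian tail bounds give, uniformly over $i\in I$,
$$w^*\cdot\zeta_i=\frac{d+O(n\log n+\sqrt{nd\log n})}{2d}=\frac12+o(1),\qquad\|w^*\|^2=(1+o(1))\frac{|I|}{4d}\le\frac nd.$$
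The vector $w'$ is independent of the split, and $w^*$ is independent of its clean examples. A union bound gives $0<|w'\cdot z_i|<\tau/2$ for all examples, and $|w^*\cdot z_i|<\tau/2$ for the clean ones.

We claim that the $t$th iterate is $2^{-t}w'+(1-2^{-t})w^*$. At this point:

- Every clean example has preactivation below $\tau/2$ in absolute value. Its margin exceeds one, so its gradient vanishes.
- For $i\in I$, the inner product with $\zeta_i$ lies in $(0,\tau/2)$ if $t=0$, and in $(1/5,3/5)\subset(\tau,1)$ if $t\ge1$. In both cases the loss gradient is $-\zeta_i$.

The update is therefore $w\mapsto(w+w^*)/2$, which proves the claim by induction. The limit $w^*$ fits the split. It misclassifies a fresh example with probability at most $2/n^2$.

Let $w_j$ be the value of $w^*$ on split $j$. Then $w_0=\epsilon z/(2d)$, where $z$ is the noise of the old mislabeled example and $\epsilon=\pm1$. For $j\ge1$, the law of large numbers shows that the cosine between $w_j$ and $w_{j-1}$ is $(1+o_P(1))\sqrt{2n'/(\pi d)}$. By Lemma 2, for $1\le j\le k$ and some $c=c(\alpha,k)>0$,
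$$\epsilon\,w_j\cdot z\ge c\sqrt{n/d}\,\sqrt M>\tau.$$
Also $\epsilon\,w_0\cdot z=1/2+o(1)>\tau$. Every later iterate is a convex combination of consecutive $w_j$, so it satisfies the same inequality and predicts $-s$. ∎

### A.5 Correlated Noise

**Theorem 7 (Correlated Noise).** *Fix $k\ge2$ and $\kappa$. Let $\Sigma=\Sigma_d$ have eigenvalues in $[1,\kappa]$, with empirical distribution converging weakly to a measure $\pi$ of infinite support. Replace $I_d$ by $\Sigma$ in (A.1), and let $n_j=n$ with $n^k=o(d^{k-1})$. Let $z\sim\mathcal N(0,\Sigma)$ be determined by $\omega$, and let $z'$ be an independent copy. Then*
$$\mathrm{TV}\big((H,Z_kz),\ (H,Z_kz')\big)\to0.$$

Write $Z_j=\Xi_j\Sigma^{1/2}$, with $\Xi_j$ standard Gaussian. Let $m=(m_0,\dots,m_{2k-2})$ have a positive definite Hankel matrix $(m_{a+a'})_{0\le a,a'<k}$. Call $V\in\mathbb R^{d\times d'}$ an *$m$-frame* if
$$V^\top\Sigma^aV=m_aI_{d'}\qquad(0\le a\le2k-2).$$

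**Lemma 3 (Reduction to Isotropy).** *Condition on $\omega$. Let $V$ be an $m$-frame with $d'>\max\{9,(2k-1)n\}$. Let $u_0\in\mathbb R^{d'}$ be a fixed unit vector, and let $u$ be an independent uniform unit vector. Then*
$$\mathrm{TV}\big((H,\Xi_kVu_0),\ (H,\Xi_kVu)\big)\le2\sqrt{\frac{(2k-1)!!\;n^k}{(d'-1)^{k-1}}}.$$

*Proof.* Let $p_0,\dots,p_{k-1}$ be the orthonormal polynomials for the moments $m$, and put $V_a=p_a(\Sigma)V$. Then $V_a^\top V_{a'}=\delta_{aa'}I$. By the three-term recurrence, for $a\le k-2$ the matrix $\Sigma V_a$ is a scalar combination of $V_{a-1},V_a,V_{a+1}$, where $V_{-1}=0$.

Let $E=\sum_{a\le k-2}V_aV_a^\top$. Expanding $\Sigma=\Sigma E+E\Sigma-E\Sigma E+(I-E)\Sigma(I-E)$ gives scalars $t_{aa'}$ with
$$\Sigma=\sum_{|a-a'|\le1}t_{aa'}V_aV_{a'}^\top+(I-E)\Sigma(I-E). \tag{5}$$

The blocks $\Xi_jV_a$, for $1\le j\le k$ and $0\le a\le k-1$, are independent standard Gaussian $n\times d'$ matrices. They are independent of the remainders $\Xi_j(I-\sum_{a\le k-1}V_aV_a^\top)$, which we add to $\omega$.

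For $1\le i\le k$, stack the blocks with $\max(k-j,a)=k-i$ into a matrix $Y_i$. It has $(2(k-i)+1)n$ rows. This grouping has three properties.

- $Y_1$ contains every block with $j=1$ or $a=k-1$. Together with the enlarged $\omega$, it determines $Z_1$ and every $\Xi_j(I-E)$.
- Two blocks with $|j-j'|\le1$ and $|a-a'|\le1$ lie in the same $Y_i$ or in consecutive ones.
- $Y_k=\Xi_kV/\sqrt{m_0}$.

By (5) and the first two properties, $H$ is a function of the record of $Y_1,\dots,Y_k$. By the third, Theorem 5 for these splits, in dimension $d'$, gives the claim. ∎

**Lemma 4 (Large Frames).** *Let $m^*_a=\int x^{a+2}\,d\pi(x)$. There are constants $c,C>0$ and a neighborhood $\mathcal U$ of $m^*$ such that, for large $d$, every $m\in\mathcal U$ has an $m$-frame $V(m)$ with $d'=\lfloor cd\rfloor$ columns, and*
$$\|V(m)-V(m')\|_{\mathrm{op}}\le C\|m-m'\|.$$

*Proof.* Since $\pi$ has infinite support, the Hankel matrix of $m^*$ is positive definite. The same holds near $m^*$.

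Put $\varphi(x)=(1,x,\dots,x^{2k-2})$. The point $m^*$ is interior to the convex cone generated by $\varphi(\operatorname{supp}\pi)$. Otherwise a supporting hyperplane would give a nonzero polynomial that is nonnegative on the support and has integral zero against $x^2d\pi$. It would then vanish on an infinite set.

Enclose $m^*$ in a small simplex inside the cone, and express each vertex through finitely many generators. Then $m^*$ is interior to the cone of finitely many vectors $\varphi(x_1),\dots,\varphi(x_J)$, with distinct $x_i\in\operatorname{supp}\pi$. These vectors span $\mathbb R^{2k-1}$. Subtracting a small multiple of their sum shows that $m^*=\sum_ic_i\varphi(x_i)$ with all $c_i>0$.

Take small disjoint open intervals around the $x_i$. For any points $x_i'$ in these intervals, let $F$ be the matrix with columns $\varphi(x_i')$, and put
$$c(m)=(c_i)_i+F^+\big(m-F(c_i)_i\big).$$
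If the intervals and $\mathcal U$ are small, then $Fc(m)=m$, the entries of $c(m)$ are bounded away from zero, and $c(m)$ is uniformly Lipschitz in $m$.

For large $d$, each interval contains a fixed positive fraction of the eigenvalues of $\Sigma$. From an orthonormal eigenbasis, form $d'$ disjoint groups $v_1,\dots,v_J$ with one eigenvalue in each interval. Each group contributes the column $\sum_i\sqrt{c_i(m)}\,v_i$. Every column has moments $m$, and different columns use disjoint eigenvectors. Both claims follow. ∎

**Proof of Theorem 7.** Put $\zeta=\Sigma^{1/2}z/\sqrt d$, so that $Z_kz=\sqrt d\,\Xi_k\zeta$. Let $m_a=\zeta^\top\Sigma^a\zeta$ and $\bar m=\mathbb Em$. Then $\bar m\to m^*$ and $\|m-\bar m\|=O_P(d^{-1/2})$.

Condition on $\omega$, with $m\in\mathcal U$. Write $A\approx A'$ when $\mathrm{TV}((H,A),(H,A'))\to0$.

Choose $O\in\mathbb R^{d'\times(d'-2k+1)}$ with orthonormal columns, orthogonal to the $2k-1$ vectors $V(m)^\top\Sigma^a\zeta$. Then $[\zeta,\ V(m)O]$ is an $m$-frame. Let $u_0$ be the first column of $O$. Apply Lemma 3 to the first two columns of this frame, then apply it to $V(m)$, and finally use (F3). With an independent $\xi\sim\mathcal N(0,I_{d'}/d')$, we obtain
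$$\Xi_k\zeta\approx\Xi_kV(m)u_0\approx\Xi_kV(m)u\approx\Xi_kV(m)\xi.$$

Now average over $\omega$. By (F5), the least singular value of $\Xi_kV(\bar m)$ is of order $\sqrt d$. By (F5) and Lemma 4, $\|\Xi_k(V(m)-V(\bar m))\|_{\mathrm{op}}=O_P(1)$. Conditionally on all the data, (F4) therefore bounds the distance between $\Xi_kV(m)\xi$ and $\Xi_kV(\bar m)\xi$ by $O_P(\sqrt{n/d})$. Hence
$$Z_kz\approx\sqrt d\,\Xi_kV(\bar m)\xi.$$
The same holds for $z'$, by adding it to $\omega$ and discarding it afterwards. The triangle inequality completes the proof. ∎

### A.6 Intermediate Time Analysis

Each held-out split is now used for $L$ steps, and $T=kL$. A step uses a minibatch of $b$ examples selected by $\omega$. A forward pass on a noise vector $v$ returns $W_tv+\gamma\xi$, with a fresh standard Gaussian $\xi$. The update is (1) with constant $\eta\lambda\in(0,1]$, and $G_t$ and $\theta_{t+1}$ are computed from $\omega$ and these noisy passes.

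Let $\Delta^\gamma_T$ be the total variation distance between two observations. Each consists of $\omega$, all training passes, and one final pass. The final pass is on $z$ in the first observation and on $Qz$ in the second.

**Theorem 8 (Intermediate-Time Forgetting).** *Assume (A.1), $d\ge10$, $\|z\|^2\le2d$, and $\mathbb E\|W_t\|_F^2\le R^2$ for $t\le T$.*

1. *Under (A.2),*
$$\Delta^\gamma_T\le2\sqrt M+(1-\eta\lambda)^L\,\frac R\gamma\sqrt{Tb+2d}.$$
2. *For $\delta\in(0,1)$, put $k=\lceil\log_2(16d/\delta^2)\rceil$ and $\Lambda=\max\{1,\log(2R\sqrt{(k+2)d}/(\gamma\delta))\}$. If $\eta\lambda\ge4b\Lambda/(d-1)$, then one-pass SGD has $\Delta^\gamma_T\le\delta$ at $T=k\lceil\Lambda/(\eta\lambda)\rceil$.*
3. *For $\gamma\le1$ and large $d$, there is a single unit trained by one-pass SGD, with $R^2=1.02$, for which $\Delta^\gamma_T\ge0.9$ whenever $T\le b/(300\,d\,\eta^2\lambda^2)$.*

*Proof of 1.* Put $\rho=(1-\eta\lambda)^L$. Define a comparison process with the same update rule but modified passes. At a step $t$ of split $j\ge2$, its pass uses
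$$W_t-(1-\eta\lambda)^{t-(j-2)L}\,W_{(j-2)L}.$$
This matrix is a combination of the updates from splits $j-1$ and $j$ only. Its final pass uses $W_T-\rho W_{T-L}$, which has the form $BZ_k$.

Once the variables $\xi$ are added to $\omega$, induction shows that all training passes of this process, and $B$, are functions of $H$. By Theorem 5, its two observations are within $2\sqrt M$.

Next compare the joint laws of the data and the passes under the two processes. By the chain rule, the KL divergence of the true process from the comparison process is the expected sum, under the true process, of the squared mean shifts divided by $2\gamma^2$.

For a row $v$ of $Z_j$, the shift is at most $\rho\|W_{(j-2)L}v\|$. Since $v$ is independent of $W_{(j-2)L}$, its mean square is at most $\rho^2R^2$. The final pass contributes at most $2d\rho^2R^2$. So the divergence is at most $\rho^2R^2(Tb+2d)/(2\gamma^2)$. Apply Pinsker's inequality once for $z$ and once for $Qz$. ∎

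*Proof of 2.* Cut the stream into windows of $L=\lceil\Lambda/(\eta\lambda)\rceil$ steps. Each is a split of size $bL\le(d-1)/2$. Thus $M\le d\,2^{-k}\le\delta^2/16$ and $Tb\le kd$. Both terms in part 1 are at most $\delta/2$. ∎

*Proof of 3.* Take $\|z\|^2=d$, $w_0=z/\sqrt d$, and the loss $-\lambda h^2/2$ on the preactivation $h$. Then
$$w_{t+1}=(1-\eta\lambda)w_t+\frac{\eta\lambda}b\sum_{i=1}^b(w_t\cdot z_i+\gamma\xi_i)z_i.$$
This is a martingale. Since $\mathbb E\|w_t\|^2\ge1$, its increments satisfy
$$\mathbb E\|w_{t+1}-w_t\|^2=\frac{\eta^2\lambda^2}b\big((d+1)\mathbb E\|w_t\|^2+\gamma^2d\big)\le\frac{3d\eta^2\lambda^2}b\,\mathbb E\|w_t\|^2.$$
For the stated $T$, it follows that
$$\mathbb E\|w_T-w_0\|^2=\mathbb E\|w_T\|^2-1\le e^{0.01}-1.$$
By Markov's inequality, $w_T\cdot z\ge\sqrt d/2$ with probability at least $0.95$. In contrast, $\mathbb E(w_T\cdot Qz)^2\le1.02$. Thresholding the final pass at $\sqrt d/4$ has advantage at least $0.9$ for large $d$. ∎
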